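# Short Proofs for Pricing and Resource Allocation in a Small-Cell Video Caching System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Chen, Lin, Vucetic and Hanzo studied a Stackelberg game in which a network service provider (NSP) leases small-cell base stations (SBSs) to video retailers (VRs). Their two theorems give the probability of downloading a video directly from a cache, and the storage size above which the optimal prices retain every VR. We give short, self-contained proofs of both. The assumptions are those of the original proofs: Poisson SBSs, Rayleigh fading, a path-loss exponent above two, negligible noise, service from the nearest SBS holding the requested VR's video, and a download surcharge equal to the back-haul cost. We obtain the probability from a race between two exponential variables, with no generating functional and no integral over the serving distance. We obtain the optimal prices for every storage size by summing one scalar inequality. The same argument shows that the final search in the original pricing algorithm is unnecessary.

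**Index Terms:** Small-cell caching, stochastic geometry, exponential race, Stackelberg game.

## I. Introduction

Storing popular videos at small-cell base stations (SBSs) shortens the path to the mobile users (MUs) and relieves the back-haul. When the SBSs belong to a network service provider (NSP) and the videos to several video retailers (VRs), two questions arise. How often does a rented cache serve a request, and what rent should the NSP charge?

In [1], both questions are answered in closed form. Theorem 1 of [1] gives the direct downloading probability. Theorem 2 of [1] gives the storage threshold for full participation, which is then extended to a solution of the pricing game for every storage size.

The probability is derived in [1] by the method of Andrews, Baccelli and Ganti [2]. One conditions on the serving distance, applies the probability generating functional (PGFL) of the Poisson process, and integrates over the distance. In [3], Ganti and Haenggi obtain the coverage probability quickly from the PGFL of the relative distance process, but computing that functional takes the same steps.

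The pricing analysis of [1] parallels that of Kang, Zhang and Motani [4], where binary participation variables split a non-convex problem into convex subproblems. In [5], S. Li and Huang solve a related problem with logarithmic utilities by optimizing over quantities instead of prices.

In this paper, we shorten both parts of the analysis. Our contributions are the following.

1. For the noise-free, nearest-SBS model, we show that the downloading probability is, up to a factor that cancels, the probability that one exponential variable is smaller than another. This proves Theorem 1 of [1].
2. When the surcharge equals the back-haul cost, as in [1], we find all optimal price vectors by one inequality. This proves Theorem 2 of [1] and the general solution together.
3. We show that the search over the number of VRs in [1] always returns its largest candidate.

Several ingredients are borrowed. The product form of the Rayleigh success probability is standard [2], [3]. Finding the nearest station under fixed or random weights is the usual calculation of association probabilities [6], [7]. We have not seen our reduction of the coverage probability to that calculation elsewhere. In the game, the passage to quantities is the device of [5], and termwise minimization of a Lagrangian is Everett's argument [8]. Our part there is to show that these two devices remove the case analysis of [1]. No result of [1]–[8] is used as a premise.

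Sections II–IV recall the system, the profits and the game. Section V solves the game, Section VI compares the proofs, and Section VII concludes. The main proofs are in the appendices.

## II. System Model

### A. Network Model

The SBSs form a homogeneous Poisson point process (PPP) $\Phi$ of intensity $\lambda>0$ in the plane, and all transmit at the same power. The typical MU is at the origin. The channel gain from an SBS at $x$ is $h_x\|x\|^{-\alpha}$, where $\alpha>2$ and the $h_x\sim\exp(1)$ are independent. As in [1, Appendix A], noise is neglected. Given a threshold $\delta>0$, the SBS at $x$ *covers* the MU if

$$h_x\|x\|^{-\alpha}\ \ge\ \delta\sum_{x'\in\Phi\setminus\{x\}}h_{x'}\|x'\|^{-\alpha}.\tag{1}$$

### B. Popularity and Preferences

There are $N$ videos, and each SBS stores $Q$ of them. The videos are divided into $F=N/Q$ groups, and group $f$ is requested with probability $p_f$. A request goes to VR $v\in\{1,\dots,V\}$ with probability $q_v$. We assume only that $q_1\ge\dots\ge q_V>0$, which includes the Zipf law of [1].

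### C. Video Placement and Download

VR $v$ rents a fraction $\tau_v$ of the SBSs and places a uniformly chosen group in each. Thus each SBS belongs, independently with probability $\tau_v/F$, to the set $\Phi_{v,f}$ of SBSs holding group $f$ for VR $v$.

Let $\mathcal E_{v,f}$ be the event that the nearest SBS of $\Phi_{v,f}$ covers the MU. This is the event evaluated in [1, Appendix A]. The informal description in [1, Section II-C] also admits service from a farther covering SBS. For that larger event, the formula below is a lower bound.

## III. Profit Modeling

### A. Average Profit of the NSP

With $B$ the Beta function and ${}_2F_1$ the hypergeometric function, define

$$A=\frac{2\delta}{\alpha-2}\,{}_2F_1\!\Big(1,1-\frac2\alpha;2-\frac2\alpha;-\delta\Big),\qquad C=\frac2\alpha\,\delta^{2/\alpha}B\Big(\frac2\alpha,1-\frac2\alpha\Big),$$

and put $\Theta=A-C+1$ and $\Lambda=CF$.

**Theorem 1** ([1, Theorem 1]). *In the model of Section II, for all $v,f$ and $0\le\tau_v\le1$,*

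$$\Pr(\mathcal E_{v,f})=\frac{\tau_v}{C(F-\tau_v)+A\tau_v+\tau_v}=\frac{\tau_v}{\Theta\tau_v+\Lambda}.\tag{2}$$

*Moreover, $\Theta>0$.*

*Proof:* See Appendix A. ∎

Let the MUs have intensity $\zeta>0$ and make $K>0$ requests each per unit period. VR $v$ then receives $\Gamma_v=q_v\zeta K$ requests per unit area and period. Since (2) does not depend on $f$, the probabilities $p_f$ sum out of all profits.

The NSP charges VR $v$ the rent $s_v$ per SBS, and saves the back-haul cost $s^{bh}>0$ on each direct download. Its profit is

$$S^{NSP}=\sum_{v=1}^V\Big(\lambda s_v\tau_v+\frac{\Gamma_vs^{bh}\tau_v}{\Theta\tau_v+\Lambda}\Big).\tag{3}$$

### B. Average Profit of the VRs

Each direct download earns the VR a surcharge. As in [1, Section V], this surcharge equals $s^{bh}$. Hence

$$S_v^{VR}=\frac{\Gamma_vs^{bh}\tau_v}{\Theta\tau_v+\Lambda}-\lambda s_v\tau_v.\tag{4}$$

## IV. Problem Formulation

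The NSP announces the prices $\mathbf s=[s_1,\dots,s_V]$, and the VRs respond.

**Problem 1** (leader). Choose $\mathbf s$ to maximize (3) subject to $\sum_v\tau_v\le1$, where each $\tau_v$ solves Problem 2.

**Problem 2** (follower $v$). Given $s_v$, choose $\tau_v\ge0$ to maximize (4).

A Stackelberg equilibrium is a solution of Problem 1 together with the responses to it. This is the backward-induction solution computed in [1]. VR $v$ *participates* if $\tau_v>0$.

A zero price causes unbounded demand, so we take $s_v\in(0,\infty]$. An infinite price means that nothing is rented and nothing is paid.

## V. Game Theoretic Optimization

### A. Reduction to Quantities

We describe the allocation by the variables

$$z_v=1+\Theta\tau_v/\Lambda\ \ge1.$$

**Lemma 1.** *The unique solution of Problem 2 is given by*

$$z_v=\max\Big\{1,\ \sqrt{\Gamma_vs^{bh}/(\Lambda\lambda s_v)}\Big\}.\tag{5}$$

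*Under these responses,*

$$S^{NSP}=\frac{s^{bh}}{\Theta}\sum_{v=1}^V\Gamma_v\Big(1-\frac1{z_v^2}\Big).\tag{6}$$

*Proof:* We have $\Theta S_v^{VR}=\Gamma_vs^{bh}(1-1/z_v)-\Lambda\lambda s_v(z_v-1)$. Its derivative $\Gamma_vs^{bh}/z_v^2-\Lambda\lambda s_v$ is strictly decreasing, which gives (5).

At the optimum, either the derivative vanishes or $z_v=1$. In both cases the rent term $\Lambda\lambda s_v(z_v-1)$ equals $\Gamma_vs^{bh}(z_v-1)/z_v^2$. Adding the back-haul term $\Gamma_vs^{bh}(1-1/z_v)$ gives (6). ∎

By (5), every $z_v\ge1$ is induced by some price. Problem 1 is therefore equivalent to the following.

**Problem 3.**

$$\min_{z_1,\dots,z_V\ge1}\ \sum_{v=1}^V\frac{\Gamma_v}{z_v^2}\qquad\text{s.t.}\qquad\sum_{v=1}^V(z_v-1)\le\frac\Theta\Lambda.\tag{7}$$

A VR that stays out simply has $z_v=1$, so no participation variables are needed.

### B. General Case

For $u=1,\dots,V$, define the threshold

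$$U_u=\frac{NC}{\Theta}\Big(\sum_{j=1}^u\sqrt[3]{q_j/q_u}-u\Big)\tag{8}$$

and the price vector $\hat{\mathbf s}_u$ with entries

$$\hat s_{v,u}=\frac{\Lambda s^{bh}\big(\sum_{j=1}^u\sqrt[3]{\Gamma_j}\big)^2\sqrt[3]{\Gamma_v}}{\lambda(u\Lambda+\Theta)^2}\quad(v\le u),\qquad \hat s_{v,u}=\infty\quad(v>u).\tag{9}$$

Let $T=\max\{u:Q>U_u\}$, which exists because $U_1=0$.

**Theorem 2.** *For the profits (3) and (4), a price vector solves Problem 1 if and only if*

$$s_v=\hat s_{v,T}\quad(v\le T),\qquad s_v\ge\frac{\Gamma_vs^{bh}}{\Lambda\lambda}\quad(v>T).$$

*At such prices, VR $v$ participates if and only if $Q>U_v$. In particular* ([1, Theorem 2]), *$\hat{\mathbf s}_V$ is optimal with every VR participating if and only if*

$$Q>Q_{\min}=U_V=\frac{NC\big(\sum_{j=1}^V\sqrt[3]{q_j/q_V}-V\big)}{A-C+1}.\tag{10}$$

*Proof:* See Appendix B. ∎

### C. Further Discussion on the Number of VRs

In [1], the threshold (10) is phrased through an auxiliary problem in which the number $u$ of VRs is fixed [1, Problems 4 and 5]:

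$$\min_{s_1,\dots,s_u>0}\ \sum_{j=1}^us_j\qquad\text{s.t.}\qquad\sum_{j=1}^u\sqrt{\frac{\Gamma_j}{s_j}}\le(u\Lambda+\Theta)\sqrt{\frac{\lambda}{\Lambda s^{bh}}}.\tag{11}$$

The general solution is then given as $\hat{\mathbf s}_{\hat u}$, where $\hat u$ minimizes

$$S_u=\sum_{j=1}^u\big(\Lambda\lambda\hat s_{j,u}-\Gamma_js^{bh}\big)$$

over $1\le u\le T$. Theorem 2 does not need these formulations, but the next statement recovers them.

**Corollary 1.** *For every $u$, the unique solution of (11) is $[\hat s_{1,u},\dots,\hat s_{u,u}]$. These prices retain all of the first $u$ VRs if and only if $Q>U_u$. Furthermore, $\hat u=T$.*

*Proof:* See Appendix C. ∎

**Remark 1.** Steps 3 and 4 of the algorithm in [1, Table I], which compute and compare $S_1,\dots,S_T$, can therefore be replaced by setting $\hat u=T$.

## VI. Discussions of Other Proofs

### A. Direct Downloading Probability

The proof in [1] derives the density of the serving distance, splits the interference into two fields, evaluates a PGFL for each, and integrates the product. The formula of [3, Lemma 1], for the case where every station can serve, also rests on the Poisson PGFL and the distance density. Its second derivation in [3] uses the Campbell–Mecke theorem and again the PGFL.

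Appendix A uses none of these steps. It needs only the marking theorem and the probability that a Poisson count is zero. It also explains the constants, since $C$, $A$ and $\Theta$ are the means of $Y$, $(Y-1)^+$ and $(1-Y)^+$ for a single random variable $Y$, where $(\cdot)^+=\max(\cdot,0)$. The inequality $\Theta>0$, used implicitly in [1], is then immediate.

### B. Optimal Prices

The solution in [1] passes through a Karush–Kuhn–Tucker system, a separate necessity argument, the monotonicity of the thresholds, a bound on the number of participants, and a comparison of candidates. It also takes as plausible that the retained VRs are the most popular ones [1, Appendix E].

Appendix B replaces this chain by inequality (15), which compares the proposed allocation with every feasible one. The identity and number of the participants are read off afterwards.

## VII. Conclusions

We have reproved both theorems of [1] and its general non-uniform pricing solution, under the assumptions of the original proofs. The downloading probability is a ratio of Poisson rates, and the equilibrium follows from one summed inequality. At the optimum, VR $v$ rents SBSs exactly when the storage size exceeds $U_v$.

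## Appendix A: Proof of Theorem 1

We use two textbook facts.

- If the points of $\Phi$ carry independent marks with a common law $\mu$, the marked points form a PPP with mean measure $\lambda\,dx\otimes\mu$ [9, Section 5.2]. Hence a set of measure $m$ is empty with probability $e^{-m}$, and the points in disjoint sets are independent.
- Of two independent exponential variables with rates $a$ and $b$, the first is the smaller with probability $a/(a+b)$.

*1) The constants.* Give each SBS an additional independent variable $g_x\sim\exp(1)$, and put

$$Y_x=(\delta h_x/g_x)^{d},\qquad d=2/\alpha\in(0,1).$$

A generic copy $Y$ has tail $\Pr(Y>y)=\delta/(\delta+y^{1/d})$, by the second fact. With $\Gamma(\cdot)$ the Gamma function, and substituting $y=t^{-d}$ in the second line,

$$\begin{aligned}
\mathbb E[Y]&=\delta^d\,\Gamma(1+d)\,\Gamma(1-d)=C,\\
\mathbb E[(Y-1)^+]&=\int_1^\infty\frac{\delta\,\mathrm dy}{\delta+y^{1/d}}=d\,\delta\int_0^1\frac{t^{-d}\,\mathrm dt}{1+\delta t}=A.
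\end{aligned}\tag{12}$$

The last equality is Euler's formula ${}_2F_1(1,1-d;2-d;-\delta)=(1-d)\int_0^1t^{-d}(1+\delta t)^{-1}\mathrm dt$ [10, Eq. 15.6.1]. It follows that $\Theta=A-C+1=\mathbb E[(1-Y)^+]>0$.

*2) From a sum to pairwise comparisons.* Let $p=\tau_v/F$. We may assume $p>0$, since otherwise both sides of (2) vanish. Let $x_0$ be the nearest SBS of $\Phi_{v,f}$, which is almost surely unique. For $x\ne x_0$ in $\Phi$, put $c_x=\delta h_x(\|x_0\|/\|x\|)^\alpha$.

Given $\Phi$, $\Phi_{v,f}$ and the $c_x$, the event $\mathcal E_{v,f}=\{h_{x_0}\ge\sum_{x\ne x_0}c_x\}$ has probability $\prod_{x\ne x_0}e^{-c_x}$. So does the event

$$\mathcal E'=\{g_x\ge c_x\ \text{for all }x\ne x_0\}=\{\|x_0\|^2\le\|x\|^2/Y_x\ \text{for all }x\ne x_0\}.$$

Hence $\Pr(\mathcal E')=\Pr(\mathcal E_{v,f})$. Given only $\Phi$ and $\Phi_{v,f}$, the $Y_x$ are independent copies of $Y$, and $\mathcal E'$ does not involve $Y_{x_0}$. With $r=\Pr(Y\le1)>0$, we get

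$$\Pr(\mathcal E'\text{ and }Y_{x_0}\le1)=r\Pr(\mathcal E_{v,f}).\tag{13}$$

*3) The race.* Let the SBS at $x$ *arrive* at time $\|x\|^2/R_x$, where

$$R_x=\begin{cases}\max\{1,Y_x\},&x\in\Phi_{v,f},\\ Y_x,&x\notin\Phi_{v,f}.\end{cases}$$

By (12), the mean weight is $\mathbb E[R]=p(1+A)+(1-p)C<\infty$. Call $x$ *good* if $x\in\Phi_{v,f}$ and $Y_x\le1$. An SBS is good with probability $pr$, and then $R_x=1$.

The event in (13) occurs exactly when a good SBS arrives first. Indeed, a good SBS $x$ arrives first if and only if

- $\|x\|^2\le\|x'\|^2$ for all $x'\in\Phi_{v,f}$, and
- $\|x\|^2\le\|x'\|^2/Y_{x'}$ for all $x'\ne x$ in $\Phi$.

The first condition says that $x=x_0$, and the second is then $\mathcal E'$.

An SBS of weight $R$ arrives by time $t$ when it lies in the disc of area $\pi tR$ about the origin. So the mean number of arrivals by time $t$ is $\pi\lambda t\,\mathbb E[R]$, of which $\pi\lambda t\,pr$ are good. By the first fact, the first good arrival and the first other arrival occur at independent exponential times, with rates $\pi\lambda pr$ and $\pi\lambda(\mathbb E[R]-pr)$. The second fact and (13) give

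$$r\Pr(\mathcal E_{v,f})=\frac{pr}{p(1+A)+(1-p)C}.\tag{14}$$

Cancelling $r$ and inserting $p=\tau_v/F$ yields (2). ∎

## Appendix B: Proof of Theorem 2

Put $a_v=\sqrt[3]{\Gamma_v}$. On $(0,a_1]$, the function

$$D(t)=\sum_{j=1}^V(a_j/t-1)^+$$

decreases continuously and strictly from $\infty$ to $0$. Let $\eta$ solve $D(\eta)=\Theta/\Lambda$, and set $z_v^\star=\max\{1,a_v/\eta\}$. Then $\mathbf z^\star$ meets the constraint in (7) with equality.

The function $z\mapsto\Gamma_v/z^2+2\eta^3z$ has derivative $2(\eta^3-a_v^3/z^3)$, so its unique minimizer on $[1,\infty)$ is $z_v^\star$. Summing over $v$, every feasible $\mathbf z$ satisfies

$$\sum_v\frac{\Gamma_v}{z_v^2}-\sum_v\frac{\Gamma_v}{(z_v^\star)^2}\ \ge\ 2\eta^3\sum_v(z_v^\star-z_v)\ \ge\ 0.\tag{15}$$

The first inequality is strict unless $\mathbf z=\mathbf z^\star$. Hence $\mathbf z^\star$ is the unique solution of Problem 3.

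By (8), we have $D(a_v)=\Theta U_v/(NC)$. Since $\Lambda=NC/Q$, we also have $D(\eta)=\Theta Q/(NC)$. Therefore

$$z_v^\star>1\iff a_v>\eta\iff D(a_v)<D(\eta)\iff U_v<Q.$$

As the $a_v$ are non-increasing, the participants are $1,\dots,T$. The equation $D(\eta)=\Theta/\Lambda$ now gives

$$\eta=\frac{\Lambda\sum_{j=1}^Ta_j}{T\Lambda+\Theta}.$$

By (5), the prices that induce $\mathbf z^\star$ are exactly $s_v=s^{bh}\eta^2a_v/(\Lambda\lambda)=\hat s_{v,T}$ for $v\le T$, and $s_v\ge\Gamma_vs^{bh}/(\Lambda\lambda)$ for $v>T$. Finally, $T=V$ if and only if $Q>U_V$, which is (10). ∎

## Appendix C: Proof of Corollary 1

Substitute $s_j=\Gamma_js^{bh}/(\Lambda\lambda z_j^2)$. Up to a positive factor in the objective, (11) becomes (7) for the first $u$ VRs, with $z_j\ge1$ relaxed to $z_j>0$. Take

$$\eta=\frac{\Lambda\sum_{j=1}^ua_j}{u\Lambda+\Theta},\qquad z_j^\star=\frac{a_j}{\eta}.$$

The constraint is tight, and $z_j^\star$ is the unique minimizer of $\Gamma_j/z^2+2\eta^3z$ on $(0,\infty)$. So (15) applies again, and the unique solution has the prices (9).

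By (5), these prices retain all $u$ VRs if and only if $a_u>\eta$. This rearranges to $\sum_{j\le u}a_j/a_u-u<\Theta/\Lambda$, that is, to $Q>U_u$.

For $u\le T$, Appendix B gives $Q>U_u$. Hence $\hat{\mathbf s}_u$ induces the allocation just found and is feasible for Problem 1. By (6), it earns $-S_u/\Theta$. By Theorem 2, it is optimal exactly when $u=T$, so $\hat u=T$. ∎
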